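# Understanding the Implied Weights of Spatial Regression from a Single Optimality Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial regression is widely used to estimate treatment effects when some confounders are unmeasured but vary smoothly in space. Woodward, Dominici, and Zubizarreta (2025) characterized this adjustment: the generalized least squares estimator (i) is a weighting estimator with explicit weights, (ii) has weights that solve a balancing problem, and (iii) equals a ridge estimator. We give one short proof of all three statements. We start from an arbitrary solution of the balancing problem and write down its first-order condition. One matrix multiplication then gives the weights and their uniqueness, and one substitution identifies each regression estimator. The proof uses no partitioned inverse, Woodbury identity, Frisch–Waugh–Lovell theorem, or Gauss–Markov theorem. Its ingredients are classical, and the saving comes from the order in which they are used. We also cover singular covariance matrices and sharpen the accompanying bias bound.

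## 1 Introduction

### 1.1 Spatial regression and causal contrasts

Environmental studies often regress an outcome on a treatment and covariates while allowing the errors of nearby units to be correlated. In a study of Superfund remediation, Woodward, Dominici, and Zubizarreta (2025), henceforth WDZ, asked which comparison of treated and control units such a regression makes.

Their main result has three parts. The generalized least squares (GLS) coefficient of treatment is a weighted difference in means (WDZ Proposition 4.1). Its weights balance the measured covariates exactly, and they trade dispersion against imbalance on the eigenvectors of the spatial covariance (WDZ Proposition 4.2). The same coefficient arises when those eigenvectors enter the regression under a ridge penalty (WDZ Proposition C.1).

### 1.2 Regression and balancing weights

Equivalences between regression and weighting have been developed by Chattopadhyay and Zubizarreta (2023) and Bruns-Smith et al. (2023), among others. Hodges and Reich (2010) represented spatial errors as additional regressors. Armstrong et al. (2020) obtain ridge weights as the solution of a bias–variance problem, extending Li (1982).

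WDZ prove their three statements separately. They obtain the weights from the Frisch–Waugh–Lovell theorem. They then solve for the Lagrange multipliers of the balancing problem by the Woodbury identity and simplify until the same weights appear. A second use of that identity, with a partitioned inverse, gives the ridge equivalence.

The shortest alternative we know combines three classical theorems: that of Frisch and Waugh (1933) and Lovell (1963) for the formula, that of Aitken (1936) for optimality, and that of Henderson et al. (1959) for the ridge equivalence. This route is brief as a list of citations, but a self-contained version must prove each of them. We take it as our benchmark.

### 1.3 Contribution and outline

Our contribution is to replace these three arguments by one. We never check that a proposed formula is feasible or optimal, and we never transform one matrix formula into another. We take an optimal weight vector without computing it, and read all three statements from its first-order condition.

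The tools are not new. The first-order condition is the linear case of the zero-covariance criterion of Lehmann and Scheffé (1950). Identity (7) below is a form of the fundamental equation for best linear unbiased estimators (Rao, 1973). Our form of the normal equations is the augmented system of Rao (1971), also used for smoothing splines (Wahba, 1990) and for computation (Foschi, 2025). We prove everything that we use, apart from elementary linear algebra.

Section 2 fixes notation. Section 3 states the three equivalences and compares the proofs. Section 4 treats confounding bias, Section 5 treats singular models, and Section 6 concludes. The complete proof of the main result is Supplementary Section A, which does not depend on the other proofs.

## 2 The spatial regression model

Let $Y\in\mathbb R^n$ be the outcomes, $Z\in\{0,1\}^n$ the treatment indicators, and $X\in\mathbb R^{n\times p}$ the covariates, including an intercept. The working model is

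$$
Y=X\beta+\tau Z+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Sigma),\qquad \Sigma=\sigma^2I_n+\rho^2S. \tag{1}
$$

Here $\sigma^2,\rho^2\ge0$ and $S=\sum_k\lambda_kv_kv_k^\top$ are known, with $v_1,\dots,v_n$ orthonormal and $\lambda_1\ge\dots\ge\lambda_n\ge0$. Random effects, conditional autoregressive, and Gaussian process models differ in the choice of $S$. An unstructured covariance is the case $\sigma^2=0$, $\rho^2=1$, $S=\Sigma$.

With $W=(X\;\;Z)$, the GLS estimator is

$$
\begin{pmatrix}\hat\beta_{GLS}\\ \hat\tau_{GLS}\end{pmatrix}=(W^\top\Sigma^{-1}W)^{-1}W^\top\Sigma^{-1}Y. \tag{2}
$$

We assume only what (2) requires: $W$ has full column rank and, until Section 5, $\Sigma$ is invertible. The results of Section 3 are algebraic and hold for every $Y$, whether or not (1) is true.

## 3 Three equivalences from one condition

For weights $w\in\mathbb R^n$ and a variable $x\in\mathbb R^n$, denote the weighted contrast by

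$$
C_w(x)=\sum_{i:Z_i=1}w_ix_i-\sum_{i:Z_i=0}w_ix_i .
$$

Let $M=\operatorname{diag}(2Z_i-1)$ and

$$
P=\Sigma^{-1}-\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1}.
$$

The next three propositions make up the main result of WDZ.

**Proposition 3.1 (Implied weights).** *We have $Z^\top PZ\neq0$, and $\hat\tau_{GLS}=C_w(Y)$ for*

$$
w=M\,\frac{PZ}{Z^\top PZ}. \tag{3}
$$

**Proposition 3.2 (Minimal dispersion).** *The weights (3) are the unique solution of*

$$
\min_{w\in\mathbb R^n}\Big\{\sigma^2\sum_{i=1}^n w_i^2+\rho^2\sum_{k=1}^n\lambda_k\,C_w(v_k)^2\Big\} \tag{4}
$$

$$
\text{subject to}\quad \sum_{i:Z_i=1}w_iX_i=\sum_{i:Z_i=0}w_iX_i,\qquad \sum_{i:Z_i=1}w_i=\sum_{i:Z_i=0}w_i=1. \tag{5}
$$

The case $\sigma^2=0$, $\rho^2=1$ is WDZ Corollary A.1.

**Proposition 3.3 (Ridge regression).** *Let $\sigma^2>0$. The loss*

$$
\Big\|Y-X\beta-\tau Z-\sum_k\gamma_kv_k\Big\|^2+\sum_k\frac{\sigma^2}{\rho^2\lambda_k}\gamma_k^2 \tag{6}
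$$

*has a minimizer, and every minimizer has $\tau=\hat\tau_{GLS}$. When $\rho^2\lambda_k=0$, the infinite penalty means that $\gamma_k$ is fixed at zero and its penalty term is omitted.*

All three propositions have the same explanation. If $h$ is orthogonal to the columns of $W$, then adding a multiple of $Mh$ to the weights preserves (5). Optimal weights cannot be improved in this way, which forces

$$
C_w(X\beta+\tau Z+\Sigma h)=\tau\qquad\text{for all }\beta,\tau\text{ and all }h\text{ with }W^\top h=0. \tag{7}
$$

The normal equations of both GLS and ridge regression say that $Y$ has exactly the form inside the parentheses.

Table 1 lists the work required by each route.

| Claim | WDZ | Classical theorems, with their usual proofs | This paper |
|---|---|---|---|
| Formula (3) gives $\hat\tau_{GLS}$ | Cite Frisch–Waugh–Lovell | Eliminate $\beta$ from the normal equations; show that the denominator is nonzero | Multiply the first-order condition by $P$; substitute in (7) |
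| Feasibility, optimality, and uniqueness | Solve for all multipliers by Woodbury; simplify | Check the constraints; expand the objective; cancel the cross term; use strict positivity | Start from a minimizer; no further check is needed |
| Ridge equivalence | Woodbury and a partitioned inverse | Eliminate $\gamma$; identify the resulting matrix with $\sigma^2\Sigma^{-1}$ | Substitute in (7) |

*Table 1: Steps in three proofs of Propositions 3.1–3.3.*

## 4 Confounding bias and Moran's I

Let $U\in\mathbb R^n$ be a nonconstant unmeasured confounder and let $u=U-\bar U\mathbf 1$. For $\lambda_1>0$, WDZ normalize Moran's I as $\mathcal I=u^\top Su/(\lambda_1\|u\|^2)$. Let $c_0$ be the optimal value of (4)–(5), and put

$$
a=\sigma^2+\rho^2\lambda_n,\qquad b=\sigma^2+\rho^2\lambda_1,\qquad s=\sigma^2+\rho^2\lambda_1\mathcal I .
$$

**Proposition 4.1 (Bias bound).** *Suppose that $Y=X\beta+\tau Z+\delta U+\epsilon$ with $\mathbb E(\epsilon\mid X,Z,U)=0$. Then $\mathbb E(\hat\tau_{GLS}\mid X,Z,U)-\tau=\delta\,C_w(U)$ for the weights (3), and*

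$$
C_w(U)^2\;\le\; c_0\,\frac{a+b-s}{ab}\,\|u\|^2\;\le\; c_0\,\frac{(a+b)^2}{4abs}\,\|u\|^2 .
$$

The outer bound is WDZ Proposition 5.1, which they derive from the Kantorovich inequality. The middle bound comes from stopping one step early in the chord proof of that inequality (Nakamura, 1960). At $\mathcal I=1$, it multiplies their bound on the absolute bias by $2\sqrt{ab}/(a+b)$, which is small when $b\gg a$.

## 5 Extending the argument to singular models

WDZ state their Proposition 4.1 and Corollary A.1 for positive semidefinite $\Sigma$, although their formulas involve $\Sigma^{-1}$. Substituting the Moore–Penrose inverse $\Sigma^+$ does not preserve the equivalence. For example, take $n=3$, $X=\mathbf 1$, $Z=(1,0,0)^\top$, and $\Sigma=\operatorname{diag}(1,1,0)$. Then (2) becomes $Y_1-Y_2$, whereas (4)–(5) gives $Y_1-Y_3$.

We therefore use the usual definition for singular models. A GLS estimate minimizes $e^\top\Sigma^+e$ over those $(\beta,\tau)$ whose residual $e=Y-X\beta-\tau Z$ lies in $\operatorname{col}(\Sigma)$. This agrees with (2) when $\Sigma$ is invertible. It is defined whenever $Y\in\operatorname{col}(W)+\operatorname{col}(\Sigma)$, an event of probability one under (1).

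**Proposition 5.1 (Singular covariance).** *For any positive semidefinite $\Sigma$, problem (4)–(5) has a solution. Every solution satisfies $C_w(Y)=\hat\tau_{GLS}$ for all $Y\in\operatorname{col}(W)+\operatorname{col}(\Sigma)$. One solution is (3) with $\Sigma^{-1}$ replaced by $(\Sigma+WW^\top)^+$.*

The device of adding $WW^\top$ is due to Rao (1971).

The intrinsic conditional autoregressive model is singular in a different way, because its spatial precision is proportional to a graph Laplacian $L$. For $\sigma^2,\rho^2>0$, its fit minimizes

$$
\|Y-X\beta-\tau Z-\phi\|^2+(\sigma^2/\rho^2)\,\phi^\top L\phi .
$$

Expanding $\phi$ in eigenvectors of $L$ gives (6) with $S=L^+$ and with $X$ replaced by a basis of $\operatorname{col}(X)+\ker L$ that contains the intercept. Propositions 3.1–3.3 thus apply whenever $Z$ lies outside that space. For a connected graph, $\ker L$ consists of the constants and $X$ is unchanged.

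## 6 Discussion

The weighting, balancing, and ridge descriptions of spatial regression all follow from the first-order condition of the balancing problem. That condition involves $\Sigma$ and not its inverse, so it applies unchanged to singular models.

Our claim of simplicity concerns the three-part result as a whole. For the isolated assertion that GLS has minimum variance among linear unbiased estimators, the textbook Gauss–Markov argument is already about as short as ours, and we claim no improvement on it. The gain is that the explicit formula, its uniqueness, and the ridge equivalence need no further theorem.

---

# Supplementary Materials

## A Proof of Propositions 3.1, 3.2, 3.3

*Proof.* As in WDZ, put $l=Mw$, so that $w=Ml$ and $C_w(x)=l^\top x$. Problem (4)–(5) becomes

$$
\min_l\; l^\top\Sigma l\quad\text{subject to}\quad X^\top l=0,\quad Z^\top l=1 .
$$

The control weights sum to one automatically, since $X$ contains an intercept. A minimizer exists: the feasible set is nonempty because $W$ has full column rank, and its image under $\Sigma^{1/2}$ is an affine subspace, which has a point nearest the origin.

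**The optimality condition.** Let $l$ be any minimizer. If $W^\top h=0$, then $l+th$ is feasible for all real $t$, and differentiating the objective at $t=0$ gives $l^\top\Sigma h=0$. Together with the constraints, this proves (7). It also says that $\Sigma l$ is orthogonal to $\operatorname{col}(W)^\perp$, that is,

$$
\Sigma l=X\alpha+cZ\qquad\text{for some }\alpha\in\mathbb R^p,\ c\in\mathbb R. \tag{8}
$$

**The weights.** By the definition of $P$, we have $PX=0$ and, since $X^\top l=0$, also $P\Sigma l=l$. Multiplying (8) by $P$ therefore gives $l=cPZ$, and then $1=Z^\top l=c\,Z^\top PZ$. Hence $Z^\top PZ\ne0$, and every solution of (4)–(5) equals (3). This proves Proposition 3.2.

**Generalized least squares.** Let $h=\Sigma^{-1}(Y-X\hat\beta_{GLS}-\hat\tau_{GLS}Z)$. By (2), $W^\top h=0$. So (7) gives $C_w(Y)=\hat\tau_{GLS}$, which proves Proposition 3.1.

**Ridge regression.** The loss (6) is a sum of squares of affine functions, so it has a minimizer. Let $(\beta,\tau,\gamma)$ be any minimizer, and write its residual as $\sigma^2h=Y-X\beta-\tau Z-\sum_k\gamma_kv_k$. Setting the derivatives to zero gives

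$$
W^\top h=0,\qquad \gamma_k=\rho^2\lambda_k\,v_k^\top h .
$$

The second equation also holds for those $\gamma_k$ that are fixed at zero. Thus $\sum_k\gamma_kv_k=\rho^2Sh$, and so $Y=X\beta+\tau Z+\Sigma h$. Now (7) gives $\tau=C_w(Y)=\hat\tau_{GLS}$, which proves Proposition 3.3. ∎

## B Proof of Proposition 4.1

*Proof.* Let $l=Mw$. Proposition 3.1 and the constraints give $\hat\tau_{GLS}=\tau+\delta\,l^\top U+l^\top\epsilon$. Taking conditional expectations yields the bias formula. Since $l^\top\mathbf 1=0$, the Cauchy–Schwarz inequality gives

$$
C_w(U)^2=(l^\top u)^2\le(l^\top\Sigma l)(u^\top\Sigma^{-1}u)=c_0\,u^\top\Sigma^{-1}u .
$$

Each eigenvalue $x$ of $\Sigma$ lies in $[a,b]$, where $a>0$. Hence $(x-a)(b-x)\ge0$, which rearranges to $1/x\le(a+b-x)/(ab)$. Expanding $u$ in eigenvectors and using $u^\top\Sigma u=s\|u\|^2$, we obtain

$$
u^\top\Sigma^{-1}u\le\frac{a+b-s}{ab}\,\|u\|^2 .
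$$

This proves the first inequality. The second follows from $s>0$ and $(a+b)^2-4s(a+b-s)=(a+b-2s)^2\ge0$. ∎

## C Proof of Proposition 5.1

*Proof.* Section A did not use the invertibility of $\Sigma$ up to and including (8). So a minimizer $l=Mw$ exists, and every minimizer satisfies (8).

Let $e$ be a GLS residual. Since $\Sigma l$ lies in both $\operatorname{col}(W)$ and $\operatorname{col}(\Sigma)$, the vector $e+t\Sigma l$ is an admissible residual for every real $t$. Differentiating the GLS loss at $t=0$ and using $\Sigma\Sigma^+e=e$ gives

$$
0=l^\top\Sigma\Sigma^+e=l^\top e=C_w(Y)-\hat\tau_{GLS}.
$$

For the formula, let $T=\Sigma+WW^\top$, so that $\ker T=\ker\Sigma\cap\ker W^\top$. Removing from $l$ its component in $\ker T$ changes neither the constraints nor the objective. We may therefore take $T^+Tl=l$.

Since $\operatorname{col}(X)\subseteq\operatorname{col}(T)$, the matrix $X^\top T^+X$ is positive definite. Define $P_T$ as $P$ with $T^+$ in place of $\Sigma^{-1}$. As before, $P_TX=0$ and $P_TTl=l$. By (8) and the constraints, $Tl=X\alpha+(c+1)Z$. Multiplying by $P_T$ gives $l=(c+1)P_TZ$, and $Z^\top l=1$ then yields $l=P_TZ/(Z^\top P_TZ)$. ∎
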